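\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GM}{G_{\mathcal{M}}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}
\begin{frontmatter}
\title{Short Proofs for the Performance Analysis of a Cooperative Wireless Network with Adaptive Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we revisit the random access network of Dimitriou and Pappas, in which two relays assist saturated sources and each relay is served faster when the other is empty. We give a short proof of their stability theorem for general multipacket reception (MPR). It assumes independent exogenous streams with finite means, and service probabilities strictly between zero and one. One explicit test function gives sufficiency and a second gives necessity, on the boundary of the region as well. No dominant system is constructed. We also reprove their two formulas for the stationary generating function, correcting misprints in one of them. These concern the capture channel with geometric exogenous arrivals, where each relay can receive a packet without the other. Sign arguments show that the unknown function has no pole and, after an affine change, a holomorphic logarithm. Both formulas then follow from Schwarz's integral formula, with no resultants and no index computation.
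\end{abstract}
\end{frontmatter}

\section{Introduction}
In a cooperative wireless network, relays store the packets that the sources fail to deliver and forward them later. When the relays share a random access channel their queues interact, since the service that one of them receives depends on whether the other is empty.

Dimitriou and Pappas \cite{DP} analyzed such a network with two adaptive relays. Their Theorem~1 gives the stability region under general MPR. Inside that region, and for the capture channel, their Theorems~2 and~3 give the generating function of the stationary queue lengths. We give simpler proofs of these results, and we keep their numbering.

\subsection{Related work}
The stability region of two-user slotted ALOHA goes back to \cite{TM}. Dominant systems, in which an empty node sends dummy packets, were developed in \cite{RE,Sz} and applied to MPR in \cite{NMT}. This is the method of \cite{DP}. It combines a coupling, Loynes' theorem for each queue of each dominant system, and an indistinguishability argument. The last of these relies on a queue that never empties, so it does not decide the boundary of the region. A rigorous comparison theory for coupled queues in continuous time, again off the boundary, is given in \cite{BJL}.

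A second approach, also mentioned in \cite{DP}, is the classification of random walks in the quadrant by drift criteria; see \cite{FMM,Za}. The work closest to ours is \cite{Fa}, where the test functions are quadratic forms, possibly indefinite, and the jumps have second moments. Square roots of quadratic forms appear in \cite{FMM}. Sums of one function of each coordinate are used in \cite{FST}, together with a multi-step drift and the ergodicity of one component. When the interior drift vanishes, the classification depends on the covariance of the jumps and is a separate theory; see \cite{FMM,CMW}. In the present model this happens at a corner of the stability region.

The reduction of two coupled queues to a boundary value problem is due to Fayolle and Iasnogorodski \cite{FI}. It was made systematic in \cite{CB,FIM} and applied to ALOHA in \cite{Na}. Following this method, \cite{DP} locates the possible poles by resultants, states a lemma on the index, and invokes the solution theory of Riemann--Hilbert problems. For coupled queues with independent L\'evy inputs, Wiener--Hopf factorization is an alternative \cite{BI}, but the kernel considered here does not have the separated form that this uses.

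\subsection{Contribution}
No result of \cite{DP} and no classification theorem for quadrant walks is used below. The outside tools are Foster's criterion and textbook analysis.

\subsubsection{Stability analysis}
We work with one slot of the original chain, under the standing assumptions of Section~\ref{mod}. Sufficiency is a single drift inequality, (\ref{drift}), for a linear function plus an exponential. It is the same for convex and non-convex regions. Necessity follows from conservation of flow and a single second moment inequality, (\ref{second}). The quadratic form in it is of the kind used in \cite{Fa}, and balancing a second moment in steady state is Kingman's classical device \cite{Ki}. What we add is the pair of explicit inequalities. They settle every arrival vector, including the zero-drift corner, with first moments only.

\subsubsection{Queue length analysis}
For the capture channel with geometric arrivals we keep the contour and the change of unknown function of \cite{FI,DP}, and the usual continuation by the maximum principle. The remaining machinery is replaced by two observations on signs. The coefficient that could create a pole does not vanish, because its two terms cannot cancel. The boundary values of the unknown function avoid the negative real axis, so its logarithm solves a Dirichlet problem.

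Section~\ref{mod} describes the model, Section~\ref{stab} treats stability, and Section~\ref{anal} treats the generating function. The proofs are in the appendices.

\section{Model description and notation}\label{mod}
\subsection{Network model}
Time is slotted. Source $k$ transmits with probability $t_k$, and a packet that misses the destination $D$ may be stored by the relays $R_1,R_2$. Relay $R_i$ also receives an i.i.d.\ exogenous stream of finite mean $\widehat\lambda_i$. These streams are independent of each other and of everything else. A packet cannot leave in the slot in which it arrives. The total arrival rate at $R_i$ is $\lambda_i$.

The relays are heard only when all sources are silent, which has probability $\sigma=\prod_k(1-t_k)$. A non-empty relay $R_i$ transmits with probability $\alpha_i$ if the other is non-empty, and with probability $\alpha_i^*>\alpha_i$ otherwise. With the link success probabilities $P_s,P_s^*$ of \cite{DP}, the corresponding service probabilities of $R_1$ are
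\begin{align*}
a_1&=\sigma\alpha_1\big[\alpha_2P_s(R_1,D,\{R_1,R_2\})+(1-\alpha_2)P_s(R_1,D,\{R_1\})\big],\\
b_1&=\sigma\alpha_1^*P_s^*(R_1,D,\{R_1\}),
\end{align*}
and $a_2,b_2$ are defined symmetrically. Throughout,
\[
0<a_i<b_i<1,\qquad i=1,2.
\]
This is the setting of \cite{DP}. The formulas there divide by $a_i$. We have $a_i<b_i$ because $\alpha_i<\alpha_i^*$ and interference does not help, and $b_i<1$ as soon as some source is active. Table~\ref{not} collects the notation.

\begin{table}[ht]
\centering
\caption{Basic notation}\label{not}
\begin{tabular}{|c|l|}
\hline
\bfseries Symbol&\bfseries Explanation\\\hline
$a_i$&Service probability of $R_i$ when both relays are non-empty\\\hline
$b_i$&Service probability of $R_i$ when it alone is non-empty\\\hline
$c_i$&The gain $b_i-a_i>0$\\\hline
$m_i$&The interior drift $\lambda_i-a_i$\\\hline
$\Delta$&$a_1a_2-c_1c_2=a_2b_1-b_2c_1=a_1b_2-b_1c_2$\\\hline
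\end{tabular}
\end{table}

\subsection{Description of one slot}
The queue lengths form a Markov chain on $\mathbb{Z}_+^2$. We write one step as
\[
\N'=\N+\xi,\qquad \xi=I-S,
\]
where $I$ counts the arrivals and $S\in\{0,1\}^2$, $S\le\N$, counts the departures. The stability analysis uses only the following properties.
\begin{enumerate}
\item[(P1)] $I$ is independent of $\N$ and has mean $\lambda=(\lambda_1,\lambda_2)$. The law of $(I,S)$ given $\N=z$ depends only on which relays are non-empty. The mean $\mu(z)$ of $S$ is $(a_1,a_2)$, $(b_1,0)$, $(0,b_2)$ or $0$ accordingly.
\item[(P2)] $\E[I_iS_j\mid\N]=\widehat\lambda_i\mu_j(\N)\le\lambda_i\mu_j(\N)$ for all $i,j$. Indeed, in a slot with a departure all arrivals are exogenous.
\item[(P3)] If $\lambda_1,\lambda_2<1$, then the state $0$ is accessible from every state and has a loop. Indeed, with positive probability the sources are silent, nothing arrives, and a non-empty system loses a packet.
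\end{enumerate}

\section{Stability Analysis -- General MPR case}\label{stab}
As in \cite{DP}, the network is \emph{stable} if the law of the queue length vector converges to a probability distribution. Such a limit is stationary.

\subsection{Conservation of flow}
Consider the linear forms $\ell_1(z)=a_2z_1+c_1z_2$ and $\ell_2(z)=c_2z_1+a_1z_2$. They are chosen so that $\ell_i$ is served at a constant rate while $R_i$ is non-empty:
\begin{equation}\label{ell}
\ell_1(\mu(z))=\begin{cases}a_2b_1,&z_1>0,\\ a_2b_1-\Delta,&z_1=0<z_2,\\ 0,&z=0,\end{cases}
\end{equation}
and symmetrically for $\ell_2$. Thus the drift of $\ell_i$ on $\{z_i>0\}$ is the constant $\delta_i$, where
\[
\delta_1=\ell_1(\lambda)-a_2b_1=a_2m_1+c_1m_2,\qquad
\delta_2=\ell_2(\lambda)-a_1b_2=c_2m_1+a_1m_2 .
\]

Suppose that $\N$ has a stationary law. For every $h\ge0$,
\begin{equation}\label{zero}
\E[h(\N')-h(\N)]=0\quad\text{whenever}\quad \E|h(\N')-h(\N)|<\infty .
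\end{equation}
To see this, apply stationarity to $\min(h,k)$ and let $k\to\infty$ by dominated convergence. Taking $h(z)=z_i$ gives $\E S=\E\mu(\N)=\lambda$. In particular $\lambda_i<1$, so $\pi_0:=\Prob(\N=0)>0$ by (P3). Averaging (\ref{ell}) now gives
\begin{equation}\label{flow}
\begin{aligned}
-\delta_1&=\Delta\,\Prob(N_1=0<N_2)+a_2b_1\pi_0,\\
-\delta_2&=\Delta\,\Prob(N_2=0<N_1)+a_1b_2\pi_0 .
\end{aligned}
\end{equation}

\subsection{Stability conditions for the relays}
\begin{theorem}\label{T1}
From any initial state, the network of Section~\ref{mod} is stable if and only if $\lambda\in\Reg=\Reg_1\cup\Reg_2$, where
\begin{align*}
\Reg_1&=\Big\{\lambda_1<b_1-\frac{b_1-a_1}{a_2}\lambda_2,\ \lambda_2<a_2\Big\}=\{\delta_1<0,\ m_2<0\},\\
\Reg_2&=\Big\{\lambda_2<b_2-\frac{b_2-a_2}{a_1}\lambda_1,\ \lambda_1<a_1\Big\}=\{\delta_2<0,\ m_1<0\}.
\end{align*}
\end{theorem}
\begin{proof}
See \ref{pT1}.
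\end{proof}

\begin{remark}
With two sources this is Theorem~1 of \cite{DP}. Properties (P1)--(P3) hold for any number of sources, so the region in Section~4 of \cite{DP} is included, and the sources need not be symmetric.
\end{remark}

\section{Queue length analysis: The capture channel}\label{anal}
We now adopt the setting of Section~5 of \cite{DP}. At most one packet leaves per slot, so $a_1+a_2\le1$. The exogenous arrivals are geometric, with generating function
\[
Z(x,y)=\big[(1+\widehat\lambda_1(1-x))(1+\widehat\lambda_2(1-y))\big]^{-1}.
\]
The sources add one packet to $R_1$ only, to $R_2$ only, or to both, with probabilities $L_1,L_2,L_3$, and otherwise add none. Put
\[
p_i=\widehat\lambda_i+\widehat\lambda_1\widehat\lambda_2+L_i\quad(i=1,2),\qquad p_3=L_3-\widehat\lambda_1\widehat\lambda_2 .
\]
Then $\lambda_i=p_i+p_3$ and $p_3\ge-\lambda_1\lambda_2$.

\emph{In this section we assume $\lambda\in\Reg$ and $p_1,p_2>0$.} The latter says that each relay can receive a packet without the other, so that also $\lambda_1,\lambda_2>0$. It is implicit in \cite{DP}, where the kernel has four finite branch points in each variable. From the definition of $\Reg$ we read off
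\begin{equation}\label{signs}
m_2\le0\ \Rightarrow\ \delta_1<0,\qquad\qquad m_2>0\ \Rightarrow\ \delta_2<0 .
\end{equation}

\subsection{Functional equation and preparatory results}
Let $H(x,y)=\E[x^{N_1}y^{N_2}]$ in steady state. Write $\tx=1/x-1$, $\ty=1/y-1$, $\Sigma=p_1+p_2+p_3+a_1+a_2$, and
\begin{gather*}
R(x,y)=\Sigma-p_1x-p_2y-p_3xy-a_1/x-a_2/y,\\
A=c_1\tx-a_2\ty,\qquad B=c_2\ty-a_1\tx,\qquad C=-c_1\tx-c_2\ty .
\end{gather*}
Given $\N=z$, the generating function of $\xi$ is
\[
\Psi_z=Z\big[1-L_1(1-x)-L_2(1-y)-L_3(1-xy)+\mu_1(z)\tx+\mu_2(z)\ty\big].
\]
In the four cases of (P1), $(1-\Psi_z)/Z$ equals $R$, $R-A$, $R-B$ and $R-A-B-C$. Stationarity means $\E[x^{N_1}y^{N_2}(1-\Psi_{\N})]=0$, that is,
\begin{equation}\label{fe}
R\,H(x,y)=A\,H(x,0)+B\,H(0,y)+C\pi_0,\qquad 0<|x|,|y|\le1 .
\end{equation}
At the zeros of $R$ in this domain we therefore have
\begin{equation}\label{rel}
A\,H(x,0)+B\,H(0,y)+C\pi_0=0 .
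\end{equation}
Define
\[
F_1(x)=\Delta\,(H(x,0)-\pi_0)+a_1b_2\pi_0,\qquad F_2(y)=\Delta\,(H(0,y)-\pi_0)+a_2b_1\pi_0 .
\]
Since $\Delta C=b_1c_2A+b_2c_1B$, multiplying (\ref{rel}) by $\Delta$ gives
\begin{equation}\label{hom}
A\,F_1(x)+B\,F_2(y)=0 .
\end{equation}
Each $F_i$ is monotone on $[0,1]$, and by (\ref{flow}),
\begin{equation}\label{ends}
F_1(0)>0,\qquad F_2(0)>0,\qquad F_1(1)=-\delta_2,\qquad F_2(1)=-\delta_1 .
\end{equation}

\subsection{Analysis of the kernel}
The polynomial $xyR$ is quadratic in each variable. Its roots in $y$ are $\sqrt{a_2/(p_2+p_3x)}\,w^{\pm1}$, where $w+1/w=2\kappa_1(x)$, and symmetrically in $x$. Here
\[
\kappa_1(x)=\frac{\Sigma-p_1x-a_1/x}{2\sqrt{a_2(p_2+p_3x)}},\qquad
\kappa_2(y)=\frac{\Sigma-p_2y-a_2/y}{2\sqrt{a_1(p_1+p_3y)}} .
\]
We regard $\kappa_1$ as a real function on the interval $T=\{x>0:p_2+p_3x>0\}$, which contains $(0,1]$, and $\kappa_1^2$ as a rational function on $\mathbb{C}$.

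\begin{lemma}\label{L1}
There are $0<x_1<x_2\le1\le x_3<x_4$ in $T$ such that $\kappa_1<-1$ on $(0,x_1)$, $\kappa_1$ increases from $-1$ to $1$ on $[x_1,x_2]$, and $\{\kappa_1\ge1\}=[x_2,x_3]$. For $x\in\mathbb{C}$ off the slits $[x_1,x_2]$ and $[x_3,x_4]$, the two roots in $y$ have different moduli. The same holds for $\kappa_2$, with points $y_1,\dots,y_4$.
\end{lemma}
\begin{proof}
See \ref{pL1}.
\end{proof}

Let $Y_0(x)$ be the root of smaller modulus. It is holomorphic off the slits and has continuous boundary values on each side of them. It vanishes only at $0$, where the other root is $\infty$ and $Y_0'(0)=-a_2/a_1$. Since $R(1,y)=(1-y)(\lambda_2-a_2/y)$, we have $Y_0(1)=\min(1,a_2/\lambda_2)$.

In the other variable we follow the root
\[
X(y)=\sqrt{\frac{a_1}{p_1+p_3y}}\,\Big(\kappa_2(y)+\sqrt{\kappa_2(y)^2-1}\Big),\qquad 0<y\le y_2,
\]
with $\sqrt{-1}=i$. On $(0,y_1]$ it runs along the negative axis from $0$ to $\beta_1:=X(y_1)$. On $[y_1,y_2]$ its argument decreases from $\pi$ to $0$, and it ends at $\beta_0:=X(y_2)>0$. This arc and its mirror image form a Jordan curve $\M$, the contour of \cite{DP}. Its interior $\GM$ meets the real axis in $(\beta_1,\beta_0)$.

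\begin{lemma}\label{L2}
$Y_0(X(y))=y$ for $0<y\le y_2$. The function $H(x,0)$ extends holomorphically to $\GM$ and continuously to $\GM\cup\M$. Relations (\ref{rel}) and (\ref{hom}) hold at $(x,Y_0(x))$ for all $x\in\M$.
\end{lemma}
\begin{proof}
See \ref{pL2}.
\end{proof}

\subsection{The boundary value problems}
Let $\gamma$ map $\GM$ conformally onto the unit disc, with $\gamma(0)=0$ and $\gamma'(0)>0$. By Carath\'eodory's theorem it extends to a homeomorphism of the closures. Let $\gamma_0$ be its inverse. Schwarz's formula states that, for $h$ holomorphic in $\GM$ and continuous up to $\M$,
\begin{equation}\label{schwarz}
h(x)=h(0)+\mathcal{S}[\im h](x),\qquad
\mathcal{S}[\theta](x):=\frac{\gamma(x)}{\pi}\oint_{|t|=1}\frac{\theta(\gamma_0(t))}{t\,(t-\gamma(x))}\,dt .
\end{equation}
Below, $A,B,C$ are evaluated at $(x,Y_0(x))$, $x\in\M$. There $\ty$ is real, so $A\ne0$ when $x$ is not real. The two real points of $\M$ do not affect the integrals.

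\subsubsection{The Dirichlet case}
\begin{theorem}\label{T2}
Under the assumptions of this section, let $\Delta=0$, that is, $a_1/b_1+a_2/b_2=1$. With $\rho=\lambda_1/b_1+\lambda_2/b_2$,
\[
H(x,0)=(1-\rho)\big\{1-\mathcal{S}[\im(C/A)](x)\big\},\qquad x\in\GM .
\]
\end{theorem}
\begin{proof}
See \ref{pT23}.
\end{proof}

\begin{remark}
For $\Delta=0$ the condition $\lambda\in\Reg$ reads $\rho<1$. Let $f(e^{i\phi})$ be the value of $\im(C/A)$ at $\gamma_0(e^{i\phi})$. It is odd in $\phi$, so the expression in braces is
\[
1-\frac{2\gamma(x)}{\pi}\int_0^\pi\frac{f(e^{i\phi})\sin\phi}{1-2\gamma(x)\cos\phi+\gamma(x)^2}\,d\phi .
\]
This is Theorem~2 of \cite{DP} with two misprints corrected. There the integral carries a factor $i$ in place of $-1$, and $\gamma(x)^2$ has the opposite sign.
\end{remark}

\subsubsection{The homogeneous Riemann--Hilbert case}
\begin{theorem}\label{T3}
Under the assumptions of this section, let $\Delta\ne0$, and suppose that $1\in\GM$ or $\delta_2<0$. Put $\Gamma=\mathcal{S}[\Arg(-B/A)]$, with the principal argument. Then
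\begin{equation}\label{fin}
H(x,0)=\frac{-\delta_2}{\Delta\,e^{\Gamma(1)}}\Big(e^{\Gamma(x)}-\frac{b_1c_2}{a_1b_2}\Big),\qquad x\in\GM .
\end{equation}
If $1\notin\GM$, then $e^{\Gamma(1)}$ denotes the sum at $x=1$ of the Taylor series of $e^{\Gamma}$ at $0$, which converges.
\end{theorem}
\begin{proof}
See \ref{pT23}.
\end{proof}

\begin{remark}
Theorem~3 of \cite{DP} involves $\gamma(1)$, and its proof takes $1\in\GM$. In that case (\ref{fin}) is the formula of \cite{DP}, with $\log J=2i\Arg(-B/A)$ and pole exponent $r=0$. By Lemma~\ref{L2}, the pole allowed for there never occurs. The alternative hypothesis $\delta_2<0$ can be met at every point of $\Reg$ by numbering the relays suitably.
\end{remark}

\begin{remark}
Exchanging the relays gives the formulas for $H(0,y)$, under the symmetric hypotheses. One boundary function already suffices. For small $y>0$ we have $-1<X(y)<0$ and $B(X(y),y)>0$, so (\ref{rel}) determines $H(0,y)$ from $H(x,0)$. Then (\ref{fe}) determines $H(x,y)$.
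\end{remark}

\section{Conclusions and future work}
We obtained the stability region of the two-relay network, including its boundary, from two test functions applied to one slot. For the capture channel with geometric arrivals, sign arguments reduced both boundary value problems to Schwarz's formula. Both parts use the fact that a relay is served faster when it is alone. Whether similarly short arguments exist without this property is left open.

\appendix
\section{Proof of Theorem \ref{T1}}\label{pT1}
\subsection{Sufficiency}
We use Foster's criterion \cite{Fo,FMM} in the following form. Let a countable Markov chain have a state with a loop that is accessible from every state. Suppose that the one-step drift of some $V\ge0$ is finite everywhere, and at most a negative constant outside a finite set. Then the law of the chain converges to a probability distribution, from any initial state.

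By symmetry, let $\lambda\in\Reg_1$. Then $\lambda_1,\lambda_2<1$, so (P3) applies. For $0<\varepsilon\le1$ take
\[
V(z)=\ell_1(z)+K\big(z_2+\varepsilon^{-1}e^{-\varepsilon z_2}\big),\qquad K=a_2b_1/|m_2| .
\]
The drift of $\ell_1$ is at most $\delta_1+a_2b_1\mathbf{1}_{\{z_1=0\}}$. The increment of the bracket is
\[
(1-e^{-\varepsilon z_2})\,\xi_2+e^{-\varepsilon z_2}\,\frac{e^{-\varepsilon\xi_2}-1+\varepsilon\xi_2}{\varepsilon}.
\]
The first term has mean at most $(1-e^{-\varepsilon z_2})m_2$, because it vanishes for $z_2=0$ and $\mu_2(z)\ge a_2$ otherwise. Since $\xi_2\ge-1$, the fraction lies in $[0,|\xi_2|]$, and it tends to $0$ with $\varepsilon$. So does its mean, uniformly in $z$, as $\xi$ has only four possible laws. Adding up, for small fixed $\varepsilon$,
\begin{equation}\label{drift}
\E[V(\N')-V(\N)\mid\N=z]\le\tfrac12\delta_1+a_2b_1\big(e^{-\varepsilon z_2}-\mathbf{1}_{\{z_1>0\}}\big).
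\end{equation}
The right side is at most $\delta_1/4<0$ except at finitely many points $(0,z_2)$. Hence the network is stable.

\subsection{Necessity}
Let $\N$ be stationary. It suffices to show that $\delta_1<0$ or $\delta_2<0$. Indeed, say $\delta_1<0$. If $m_2<0$, then $\lambda\in\Reg_1$. If $m_2\ge0$, then $m_1<0$. Also $\delta_2<0$, by (\ref{flow}) when $\Delta\ge0$, and by the identity $a_2\delta_2=c_2\delta_1+\Delta m_2$ when $\Delta<0$. So $\lambda\in\Reg_2$.

Suppose then that $\delta_1,\delta_2\ge0$, which forces $\lambda\neq0$. With $u=a_2/c_1$ and $v=a_1/c_2$, define the symmetric bilinear form
\[
\langle z,w\rangle=\frac{z_1\ell_1(w)}{c_1}+\frac{z_2\ell_2(w)}{c_2},\qquad
Q(z)=\langle z,z\rangle=uz_1^2+2z_1z_2+vz_2^2 .
\]
Since $\ell_i$ has drift $\delta_i$ wherever $z_i\ne0$,
\[
\E[\langle\N,\xi\rangle\mid\N]=g(\N),\qquad g(z):=\delta_1z_1/c_1+\delta_2z_2/c_2 .
\]
Both $I$ and $S$ lie in $\mathbb{Z}_+^2$ and have mean $\lambda$, so $\E Q(I)$ and $\E Q(S)$ are at least $u\lambda_1+v\lambda_2$. By (P2),
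\[
\E\langle I,S\rangle\le Q(\lambda)=g(\lambda)+ub_1\lambda_1+vb_2\lambda_2 .
\]
Expanding $Q(I-S)$ therefore gives
\begin{equation}\label{second}
\E Q(\xi)+2g(\lambda)\ge2u\lambda_1(1-b_1)+2v\lambda_2(1-b_2)>0 .
\end{equation}

As $g(\N)\ge g(S)$, this says that $Q$ has positive mean drift. Its increment need not be integrable, so we apply (\ref{zero}) to $h=\sqrt{s^2+Q}$ instead, with $s\ge1$. On the quadrant $Q(z)\ge\min(u,v)|z|^2$, so $\nabla h$ is bounded there, uniformly in $s$. Put $d=h(\N')-h(\N)$. From $2h(\N)d+d^2=2\langle\N,\xi\rangle+Q(\xi)$ we get
\begin{equation}\label{W}
W_s:=2s\Big(d-\frac{\langle\N,\xi\rangle}{h(\N)}\Big)=\frac{s}{h(\N)}\big(Q(\xi)-d^2\big).
\end{equation}
The two expressions show that $|W_s|\le K_1\min(s|\xi|,|\xi|^2)$, with $K_1$ independent of $s$. Since $\E d=0$ and $g(\N)\ge g(S)$,
\begin{equation}\label{up}
\E W_s\le-2\,\E\Big[\frac{s}{h(\N)}\,g(S)\Big]\longrightarrow-2g(\lambda)\qquad(s\to\infty).
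\end{equation}

If $\E|I|^2<\infty$, then $\E W_s\to\E Q(\xi)$ by dominated convergence, because $d\to0$. So (\ref{up}) contradicts (\ref{second}).

If $\E|I|^2=\infty$, put $w_s=s(h(I)-s)=sQ(I)/(h(I)+s)$. It is independent of $\N$ and comparable to $\min(s|I|,|I|^2)$, uniformly in $s$. Hence $\E w_s$ is finite and tends to $\infty$, and $W_s\ge-K_2(1+w_s)$ with $K_2$ independent of $s$. Moreover $h(\N')\ge h(I)$ and $2s(h(\N)-s)\le Q(\N)$, so
\[
W_s\ge2w_s-Q(\N)-2|\langle\N,\xi\rangle| .
\]
Use the latter bound on $\{|\N|\le k\}$ and the former elsewhere. For a large fixed $k$,
\[
\E W_s\ge\big(2\,\Prob(|\N|\le k)-K_2\,\Prob(|\N|>k)\big)\,\E w_s-O(1)\longrightarrow\infty,
\]
which contradicts (\ref{up}).\hfill$\square$

\section{Proof of Lemma \ref{L1}}\label{pL1}
We have $\kappa_1(1)=(\lambda_2+a_2)/(2\sqrt{\lambda_2a_2})\ge1$, and $\kappa_1\to-\infty$ at both ends of $T$. This needs checking only at the right end $x_*=1+\lambda_2/|p_3|$ when $p_3<0$. There the numerator of $\kappa_1$ is
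\[
a_2+a_1(1-1/x_*)-\lambda_1\lambda_2/|p_3|<a_1+a_2-1\le0 .
\]
Thus, for $0<c<1$, $\kappa_1$ takes both values $\pm c$ on each side of $1$. The equation $\kappa_1^2=c^2$ is quartic, so these are all its complex solutions. Hence $\kappa_1$ crosses $[-1,1]$ once on each side of $1$, monotonically, on intervals $[x_1,x_2]$ and $[x_3,x_4]$. A non-constant rational function is open, so the preimage of $[0,1]$ under $\kappa_1^2$ is the closure of that of $(0,1)$, namely these two intervals. Finally, the roots have equal moduli exactly when $|w|=1$, that is, when $\kappa_1^2\in[0,1]$.\hfill$\square$

\section{Proof of Lemma \ref{L2}}\label{pL2}
\emph{Step 1: the contour.} For small $y>0$ the point $X(y)$ is near $0$, where the larger root is near $\infty$, so $Y_0(X(y))=y$. For $y<y_2$ the path $X(y)$ avoids the positive axis, hence the slits. The identity therefore persists up to $y_2$ by continuity.

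Next, $\beta_0\in T$. This is clear if $p_3\ge0$. If $p_3<0$, then $\beta_0^2=a_1/(p_1+p_3y_2)\le1/\lambda_1\le\lambda_2/|p_3|$, so $\beta_0<1+\beta_0^2\le x_*$. At $x=\beta_0$ the kernel has the positive root $y_2$, so $\kappa_1(\beta_0)\ge1$ and $x_2\le\beta_0\le x_3$. In particular $\GM$ does not meet $[x_3,x_4]$.

\emph{Step 2: two bounds on $Y_0$.} Let $\Omega=\{x\in\GM\cup\M:|x|\ge1\}$. For $|x|=1$ and $z=(1,1)$, the map $y\mapsto y\Psi_z(x,y)=\E[x^{\xi_1}y^{\xi_2+1}\mid\N=z]$ sends the closed unit disc continuously into itself. It has a fixed point, which is a root of $xyR$. So $|Y_0|\le1$ on the unit circle. The same bound holds on $\M$ by Step~1, and hence on $\Omega$ by the maximum principle.

On the boundary of the upper half of $\GM$, the function $Y_0$ is real except on $(x_1,x_2)$. There $\im Y_0$ does not vanish, so it has one sign. By the maximum principle $\im Y_0$ has that sign throughout the upper half of $\GM$. The sign is negative, because $Y_0'(0)<0$.

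\emph{Step 3: there is no pole.} Let $x\in\Omega$ and $y=Y_0(x)$, and recall that $A=c_1\tx-a_2\ty$. If $\im x>0$, then $\im\tx<0\le\im\ty$ by Step~2, so $A\ne0$. The case $\im x<0$ follows by conjugation. If $x$ is real, then $y>0$, by Step~1 for $x<0$ and because $\kappa_1(x)\ge1$ for $1\le x\le\beta_0$. Thus $\tx\le0\le\ty$, and $A<0$ unless $x=y=1$.

The exception requires $Y_0(1)=1$, that is, $m_2\le0$. Near $(1,1)$,
\[
R=m_1\tx+m_2\ty+O(|\tx|^2+|\ty|^2),
\]
and $(m_1,m_2)\ne0$ on $\Reg$. So along $y=Y_0(x)$ the ratio $(\tx:\ty)$ tends to $(m_2:-m_1)$ as $x\to1$. At $(m_2,-m_1)$ the linear form $A$ takes the value $\delta_1$, which is non-zero by (\ref{signs}). Hence $B/A$ and $C/A$ have finite limits at $x=1$.

It follows that $-(B\,H(0,Y_0(x))+C\pi_0)/A$ is continuous on $\Omega$ and holomorphic in its interior. By (\ref{rel}) it equals $H(x,0)$ where $|x|=1$; at $x=1$, take the limit along the unit circle. By Morera's theorem the two functions glue to the required extension. On $\M$, relation (\ref{rel}) holds by (\ref{fe}) where $|x|\le1$ and by construction elsewhere, and it implies (\ref{hom}).\hfill$\square$

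\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{pT23}
\subsection{The case $\Delta=0$}
Here $\delta_2=a_1b_2(\rho-1)$, so (\ref{flow}) gives $\pi_0=1-\rho$. On $\M$, both $B/A=-a_1/c_1$ and $H(0,Y_0(x))$ are real. Hence (\ref{rel}) gives $\im H(x,0)=-\pi_0\im(C/A)$. By Lemma~\ref{L2} we may apply (\ref{schwarz}), which proves Theorem~\ref{T2}.\hfill$\square$

\subsection{The case $\Delta\neq0$}
First, $F_2>0$ on $[0,y_2]$. To see this, put $y^*=Y_0(1)\in(0,1]$. At $y=y^*$ the kernel has the positive root $x=1$, so $\kappa_2(y^*)\ge1$ and $y^*\ge y_2$. We use (\ref{signs}) and (\ref{ends}). If $m_2\le0$, then $y^*=1$ and $F_2(y^*)=-\delta_1>0$. If $m_2>0$, then $y^*<1$, and (\ref{hom}) at $(1,y^*)$ gives $c_2F_2(y^*)=a_2F_1(1)=-a_2\delta_2>0$. As $F_2$ is monotone and $F_2(0)>0$, the claim follows.

Next, $F_1$ takes no value in $(-\infty,0]$ on $\M$. By (\ref{hom}), wherever $A\neq0$ on $\M$, $F_1$ is a positive multiple of
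\[
-\frac BA=\frac{c_2\ty-a_1\tx}{a_2\ty-c_1\tx}.
\]
If $x$ is not real, then $\ty>0$, and this ratio is not real because $\Delta\ne0$. If $x=\beta_1$, or $x=\beta_0>1$, then $\tx<0\le\ty$ and the ratio is positive. There remains $x=\beta_0\le1$. In that case $\delta_2<0$ by hypothesis, so $F_1>0$ on $[0,1]$ by (\ref{ends}) and monotonicity.

Consequently $F_1$ avoids $(-\infty,0]$ in $\GM$ too. Otherwise the leftmost point of this ray in the compact set $F_1(\GM\cup\M)$ would be attained inside $\GM$, contrary to the open mapping theorem. So (\ref{schwarz}) applies to the principal logarithm of $F_1$, whose imaginary part on $\M$ is $\Arg(-B/A)$. This gives
\[
F_1(x)=F_1(0)\,e^{\Gamma(x)},\qquad x\in\GM .
\]
The Taylor series of $F_1$ converges at $1$ to $-\delta_2$, which is non-zero under either hypothesis. Hence $F_1(0)=-\delta_2/e^{\Gamma(1)}$. Finally $F_1(0)=a_1b_2\pi_0$, so the definition of $F_1$ reads
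\[
\Delta\,H(x,0)=F_1(x)-\frac{b_1c_2}{a_1b_2}\,F_1(0),
\]
which is (\ref{fin}).\hfill$\square$

\end{document}
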